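# Distributed Online Learning in Wide and Deep Graph Neural Networks: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide and deep graph neural networks (WD-GNNs) adapt to changing networks by retraining a linear graph filter with distributed gradient descent. The main theorem of Gao, Gama and Ribeiro bounds the error with which each node tracks the time-varying optimal filter. Its proof relies on the geometric convergence of products of stochastic matrices. This paper gives a self-contained proof in which no such product appears. We select the set of nodes that deviates most from the network mean, relative to the number of pairs it separates, and compare it with one random set. A variance identity then bounds the disagreement at all times. The argument recovers the full theorem. It also replaces a constant that is exponential in the number of nodes by a quadratic one, which is optimal up to an absolute factor.

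## 1. Introduction

Graph neural networks process network data through local exchanges, and their performance can degrade when the graph changes after training. The WD-GNN of Gao, Gama and Ribeiro [1] addresses this by adding a linear graph filter to a nonlinear network and retraining only the filter online. The main guarantee for this procedure, [1, Theorem 3], says that every node follows the moving optimizer up to an explicit error, even if the communication graph is disconnected at every instant.

Proofs of such guarantees have two parts. The routine part treats the mean of the local parameters as an inexact gradient descent [2], [3]. The harder part shows that the nodes stay close to their mean. For the latter, the work in [1] expands the iterates in products of weight matrices, takes the limit of an auxiliary stopped process, and imports a convergence rate from [2, Proposition 1].

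The other routes known to us also go through a convergence rate. The shortest is the classical ergodicity coefficient argument [4]. It shows by propagation along paths that long products have positive entries, deduces that they contract the diameter, and accumulates the gradients over successive windows. The resulting constant is exponential in the number of nodes. The work in [5] obtains a polynomial rate from an energy identity, an analysis of the gaps between sorted values, and a Poincaré-type inequality. The spectral argument in [3] requires a fixed graph, and the recent one-step analysis of gradient tracking in [6] takes contraction over windows as a hypothesis.

The tracking theorem, however, needs only a uniform bound on the disagreement, and this can be proved directly. Our contributions are the following.

**(C1)** *Convergence analysis (Section 3).* We prove [1, Theorem 3] with a smaller constant. All of the network analysis is one extremal argument (Lemma 1), which uses a single cut and a single edge across it. It requires no matrix products, paths, eigenvalues or mixing rates.

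**(C2)** *Tightness analysis (Section 4).* We show that the new constant has the right order in all three network parameters. This is not needed for (C1).

The ingredients of Lemma 1 have precedents. Bounding the mass of every set by a function of its size is a technique from load balancing [7], [8] and Markov chain mixing [9]. Our random set is one step of the voter model [10], a relative of evolving sets [11], and the variance identity is that model's standard drift formula [12, Lemma 3.1]. Waiting for an edge to cross a cut, which then yields a gain of half the minimum weight, appears in [5, Lemmas 2 and 4]. What we add is their combination into a maximum principle for the gradient iterates themselves.

## 2. Distributed Online Learning

For a signal $\mathbf X$ on a graph with $N\ge2$ nodes and matrix description $\mathbf S$, the WD-GNN outputs

$$
\boldsymbol\Psi=\alpha_W\sum_{k=0}^K\mathbf S^k\mathbf X\mathbf A_k+\alpha_D\boldsymbol\Phi(\mathbf X;\mathbf S)+\beta .
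$$

The deep part $\boldsymbol\Phi$ and the combination weights are frozen at testing time. We stack the filter taps $\mathbf A_0,\dots,\mathbf A_K$ in a vector $\mathbf a$, measured in the Euclidean norm, and write $J_{i,t}(\mathbf a)$ for the loss of node $i$ at time $t$. The global loss is $J_t=\frac1N\sum_iJ_{i,t}$, with minimizer $\mathbf a_t^*$.

**Local update.** Node $i$ keeps a copy $\mathbf a_{i,t}$ of the taps. Given weights $\mathbf W_t$ on the communication graph $\mathcal G_t$, it computes

$$
\mathbf a_{i,t+1}=\sum_{j=1}^N[\mathbf W_t]_{ij}\,\mathbf a_{j,t}-\gamma\,\mathbf d_{i,t},
\qquad \mathbf d_{i,t}=\nabla J_{i,t}(\mathbf a_{i,t}). \tag{1}
$$

**Mean update.** A bar denotes the average over nodes. When the columns of $\mathbf W_t$ sum to one, averaging (1) gives

$$
\bar{\mathbf a}_{t+1}=\bar{\mathbf a}_t-\gamma\,\bar{\mathbf d}_t. \tag{2}
$$

## 3. Convergence Analysis

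We make two assumptions on the losses and two on the network.

**Assumption 1.** The minimizers satisfy $\|\mathbf a^*_{t+1}-\mathbf a^*_t\|\le C_B$ for all $t\ge0$.

**Assumption 2.** Each $\nabla J_{i,t}$ is $C_{t,s}$-Lipschitz, each $J_t$ is strongly convex with constant $C_{t,c}>0$, and $\|\mathbf d_{i,t}\|\le L$ for all $i$ and $t$.

**Assumption 3.** There is a connected graph on the $N$ nodes, each of whose edges occurs in at least one of any $C_d$ consecutive graphs $\mathcal G_t$.

**Assumption 4.** Each $\mathbf W_t$ is doubly stochastic. The entry $[\mathbf W_t]_{ij}$ is at least $\epsilon>0$ if $i=j$ or $(j,i)$ is an edge of $\mathcal G_t$, and is zero otherwise.

These follow from the hypotheses of [1]. The losses there are $L$-Lipschitz. We keep only the resulting gradient bound along the iterates, since no function is both Lipschitz and strongly convex on the whole space. Assumption 3 merges Assumptions 3 and 4 of [1], and edge directions may be ignored when testing connectivity. Finally, [1] writes the lower bound $\epsilon$ for all entries of $\mathbf W_t$. That literal condition is the complete-graph case of Assumption 4, which also covers the intended sparse weights.

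**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\gamma<2/C_{t,s}$ for all $t$. Suppose that $\|\mathbf a_{i,0}-\mathbf a_{j,0}\|\le2\gamma L$ for all $i,j$, as is the case when $\max_i\|\mathbf a_{i,0}\|\le\gamma L$. Put*

$$
m_\tau=\max\{|1-\gamma C_{\tau,s}|,|1-\gamma C_{\tau,c}|\},\qquad
\hat m=\max_{\tau\le t}m_\tau,\qquad C_s=\max_{\tau\le t}C_{\tau,s}.
$$

*Then, for every node $i$ and every $t\ge0$,*

$$
\|\mathbf a_{i,t+1}-\mathbf a^*_{t+1}\|\le
\Big(\prod_{\tau=0}^tm_\tau\Big)\|\bar{\mathbf a}_0-\mathbf a_0^*\|
+2\gamma CL\Big(\frac{\gamma C_s}{1-\hat m}+1\Big)+\frac{C_B}{1-\hat m} \tag{3}
$$

*with*

$$
C=C_W:=\frac{C_dN(N-1)}{2\epsilon}.
$$

*In particular, (3) holds with the larger constant*

$$
C=C_\epsilon:=1+\frac{N}{1-(1-\epsilon^{B})^{1/B}}\cdot\frac{1+\epsilon^{-B}}{1-\epsilon^{B}},\qquad B=C_d(N-1).
$$

*Proof.* See Appendix A. ∎

The case $C=C_\epsilon$ is [1, Theorem 3], with the same rate and the same range of step sizes. The two constants can differ greatly. For $N=50$, $C_d=1$ and $\epsilon=1/50$, we have $C_W=61{,}250$ and $C_\epsilon>10^{169}$. The weaker initial condition also lets all nodes start from the same offline solution, whatever its norm, as Algorithm 1 of [1] prescribes.

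## 4. Tightness Analysis

The network enters (3) only through $C$. The next result shows that the short proof loses at most a factor of $32$ in this constant.

**Theorem 2.** *Let $N$ be even, $C_d\ge1$ and $0<\epsilon\le1/3$. If (3) holds with a constant $C$ for every instance of Theorem 1 with these parameters, then $C\ge C_dN^2/(64\epsilon)$.*

*Proof.* See Appendix B. ∎

The example is a path whose two halves pull in opposite directions and whose links are active once every $C_d$ steps. It adapts the periodically activated cycle in [5, Proposition 2], which gives the same order for the convergence time of averaging without gradients.

## 5. Conclusions

The tracking guarantee for distributed online learning in WD-GNNs follows from a maximum principle over sets of nodes and a scalar recursion for the mean. Bounding the disagreement directly removes the need for a theory of matrix products, and it gives the optimal worst-case order $C_dN^2/\epsilon$ for the network constant.

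## Appendix A. Proof of Theorem 1

*Proof.* Lemma 1 below, applied to $U=\{i\}$, gives

$$
\|\mathbf a_{i,t}-\bar{\mathbf a}_t\|\le2\gamma C_WL\qquad\text{for all } i,t. \tag{4}
$$

**The mean.** The map $f_t(\mathbf a)=\mathbf a-\gamma\nabla J_t(\mathbf a)$ fixes $\mathbf a_t^*$ and is $m_t$-Lipschitz. To recall this standard fact [13], note that for smooth $J_t$ the Jacobian of $f_t$ is symmetric and lies between $(1-\gamma C_{t,s})\mathbf I$ and $(1-\gamma C_{t,c})\mathbf I$. The general case follows by mollifying $J_t$, which preserves both constants. Moreover, $m_t<1$ because $0<C_{t,c}\le C_{t,s}<2/\gamma$.

By (2),

$$
\bar{\mathbf a}_{t+1}-\mathbf a^*_{t+1}
=\big[f_t(\bar{\mathbf a}_t)-f_t(\mathbf a_t^*)\big]
+\frac\gamma N\sum_{i=1}^N\big[\nabla J_{i,t}(\bar{\mathbf a}_t)-\nabla J_{i,t}(\mathbf a_{i,t})\big]
+\big[\mathbf a_t^*-\mathbf a^*_{t+1}\big].
$$

Taking norms and using (4), the error $e_t=\|\bar{\mathbf a}_t-\mathbf a_t^*\|$ satisfies $e_{t+1}\le m_te_t+2\gamma^2C_{t,s}C_WL+C_B$. Hence

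$$
e_{t+1}\le\Big(\prod_{\tau=0}^tm_\tau\Big)e_0+\frac{2\gamma^2C_sC_WL+C_B}{1-\hat m}.
$$

Adding (4) at time $t+1$ proves (3) with $C=C_W$.

**The constant of [1].** Let $q=\epsilon^B\in(0,1)$ and $r=(1-q)^{1/B}$. Then $q=(1-r)(1+r+\dots+r^{B-1})\ge B(1-r)(1-q)$, so

$$
C_\epsilon\ge\frac{N}{q(1-r)(1-q)}\ge\frac{NB}{q^2}\ge\frac{NB}{2\epsilon}=C_W. \qquad ∎
$$

**Lemma 1.** *For a set $U$ of nodes, let $\mathbf y_t(U)=\sum_{i\in U}(\mathbf a_{i,t}-\bar{\mathbf a}_t)$. Under the hypotheses of Theorem 1, for all $t$ and $U$,*

$$
\|\mathbf y_t(U)\|\le\frac{\gamma LNC_d}{\epsilon}\,|U|\,(N-|U|).
$$

*Proof.* Fix an arbitrary horizon $T$, and let $M\ge0$ be the least number such that

$$
\|\mathbf y_\tau(V)\|\le M\,|V|\,(N-|V|)\qquad\text{for all }\tau\le T\text{ and all sets }V. \tag{5}
$$

Both sides vanish when $V$ is empty or contains every node. So $M$ is finite, and equality holds at some time $t\le T$ for some set $U$ of size $0<k<N$. With $\delta=\gamma LN/2$, we must show that $M\le2C_d\delta/\epsilon$.

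**Summing the update.** Subtracting (2) from (1) and summing over $i\in U$ yields

$$
\mathbf y_{\tau+1}(U)=\sum_{j=1}^Np_{j,\tau}(\mathbf a_{j,\tau}-\bar{\mathbf a}_\tau)
-\frac\gamma N\sum_{i\in U,\,j\notin U}(\mathbf d_{i,\tau}-\mathbf d_{j,\tau}),
\qquad p_{j,\tau}=\sum_{i\in U}[\mathbf W_\tau]_{ij}. \tag{6}
$$

Double stochasticity gives $p_{j,\tau}\in[0,1]$ and $\sum_jp_{j,\tau}=k$. There are at most $N^2/4$ pairs $i\in U$, $j\notin U$, so the gradient term has norm at most $\delta$. The same bound holds for $\mathbf y_0(U)=\frac1N\sum_{i\in U,\,j\notin U}(\mathbf a_{i,0}-\mathbf a_{j,0})$.

**The last crossing.** Call $\tau$ a *crossing time* if an edge of $\mathcal G_\tau$ joins $U$ and its complement, in either direction. By Assumption 3, any $C_d$ consecutive times include one. At every other time, $p_{\cdot,\tau}$ is the indicator of $U$, so (6) moves $\mathbf y_\tau(U)$ by at most $\delta$.

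If no crossing time precedes $t$, then $M\le\|\mathbf y_t(U)\|\le(t+1)\delta\le C_d\delta$ and we are done. Otherwise, let $t'<t$ be the last one, so that $t-t'\le C_d$, and write $p_j=p_{j,t'}$.

**A random set.** Let $R$ contain each node $j$ independently with probability $p_j$. Then $\mathbb E|R|=k$, and the first sum in (6) at time $t'$ equals $\mathbb E\,\mathbf y_{t'}(R)$. Applying (5) to $R$,

$$
\begin{aligned}
Mk(N-k)=\|\mathbf y_t(U)\|
&\le\mathbb E\|\mathbf y_{t'}(R)\|+C_d\delta\\
&\le M\,\mathbb E\big[|R|(N-|R|)\big]+C_d\delta\\
&=Mk(N-k)-M\operatorname{Var}|R|+C_d\delta .
\end{aligned}
$$

Thus $M\operatorname{Var}|R|\le C_d\delta$. Take an edge $(j,i)$ that crosses the cut at time $t'$. The entries $[\mathbf W_{t'}]_{ij}$ and $[\mathbf W_{t'}]_{jj}$ give column $j$ weight at least $\epsilon$ on each side of the cut, so $\epsilon\le p_j\le1-\epsilon$. Therefore $\operatorname{Var}|R|\ge p_j(1-p_j)\ge\epsilon/2$, and $M\le2C_d\delta/\epsilon$. ∎

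## Appendix B. Proof of Theorem 2

*Proof.* **The instance.** Let $\boldsymbol\Delta$ be the Laplacian of the path $1,\dots,N$. Set $\mathbf W_t=\mathbf I-\epsilon\boldsymbol\Delta$ when $C_d$ divides $t$, and $\mathbf W_t=\mathbf I$ otherwise. Assumptions 3 and 4 hold because $\epsilon\le1/3$.

Take a single scalar tap, zero initial values, $\gamma=1$, and

$$
J_{i,t}(a)=\tfrac{\mu}{2}a^2-b_ia,\qquad 0<\mu\le1/3,
$$

where $b_i=1$ for $i\le N/2$ and $b_i=-1$ otherwise. The vector $\mathbf z_t$ of local parameters obeys

$$
\mathbf z_{t+1}=(\mathbf W_t-\mu\mathbf I)\mathbf z_t+\mathbf b. \tag{7}
$$

The matrix in (7) is nonnegative with row sums $1-\mu$. By induction $\|\mathbf z_t\|_\infty\le1/\mu$, so Assumption 2 holds with $L=2$. We also have $a_t^*=0$, $C_B=0$, $C_s=\mu$ and $\hat m=1-\mu$. Hence (3) gives $\|\mathbf z_t\|_\infty\le8C$.

**The limit.** Letting $\mu\to0$ at each fixed $t$, the same bound holds for (7) with $\mu=0$. In that case

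$$
\mathbf z_{(n+1)C_d}=(\mathbf I-\epsilon\boldsymbol\Delta)\mathbf z_{nC_d}+C_d\mathbf b .
$$

These vectors have zero sum, and on the zero-sum subspace the eigenvalues of $\mathbf I-\epsilon\boldsymbol\Delta$ lie in $[-1/3,1)$. They therefore converge to a vector $\mathbf w$ with $\epsilon\boldsymbol\Delta\mathbf w=C_d\mathbf b$. Summing the first $k$ coordinates of this equation gives $\epsilon(w_k-w_{k+1})=C_d\min\{k,N-k\}$. Summing over $k=1,\dots,N-1$,

$$
\frac{C_dN^2}{4\epsilon}=w_1-w_N\le16C. \qquad ∎
$$

## References

[1] Z. Gao, F. Gama, and A. Ribeiro, "Wide and deep graph neural network with distributed online learning," arXiv:2107.09203, 2021.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

[3] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, 2016.

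[4] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, 1981.

[5] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009. Numbering follows arXiv:0711.4179.

[6] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[7] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," in *Proc. ACM STOC*, 2002.

[8] P. Berenbrink, T. Friedetzky, and R. Martin, "On the stability of dynamic diffusion load balancing," *Algorithmica*, vol. 50, no. 3, 2008.

[9] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. IEEE FOCS*, 1990.

[10] Y. Hassin and D. Peleg, "Distributed probabilistic polling and applications to proportionate agreement," *Inf. Comput.*, vol. 171, no. 2, 2001.

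[11] B. Morris and Y. Peres, "Evolving sets, mixing and heat kernel bounds," *Probab. Theory Relat. Fields*, vol. 133, 2005.

[12] M. Vojnovic and K. Zhou, "Dynamics and inference for voter model processes," arXiv:2211.13628, 2022.

[13] E. K. Ryu and S. Boyd, "A primer on monotone operator methods," *Appl. Comput. Math.*, vol. 15, no. 1, 2016.
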